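# How many random shifts are enough? Exact almost sure approximation ratios for derandomized sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teytaud, Gelly and Mary state that one random shift of a well-distributed sequence allows every bounded measurable target to be learnt almost surely. We determine how well a target can be learnt in this way. We consider noise-free targets in $L^2([0,1)^d)$ and blind samplers whose first $n$ points are deterministic points, each moved by one of $k(n)$ independent uniform shifts. The error is compared with that of the best trigonometric approximation with $m(n)$ prescribed frequencies, where $n^\varepsilon\le m(n)\le n/(\log n)^{1+\varepsilon}$. We give a necessary and sufficient condition for a ratio between these errors to be attainable almost surely for every target. In particular: (i) with one shift, the best ratio is $(\log^* n)^{1/2+o(1)}$; (ii) a bounded ratio requires, and is attained with, order $\log\log^* n$ shifts; (iii) the ratio $1+o(1)$ of pure random sampling is attainable exactly when $k(n)/\log\log^*n\to\infty$. The lower bounds cover all deterministic sequences and all learners. The upper bounds hold, together with universal consistency, after inserting deterministic points at a set of indices of density zero in any given sequence.

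## 1 INTRODUCTION

A sampler is universally consistent (UC) if some learner recovers every measurable target from it, almost surely and in $L^2$. (Teytaud et al., 2007) asked how much randomness this takes. Their Theorem 2.3 shows that finitely many random bits per point never suffice. Their main result, Theorem 2.4, states that a single uniform shift suffices for targets with values in $[0,1]$, when the shifted sequence has dispersion $O(n^{-1/d})$ and vanishing discrepancy.

**Limitations of consistency statements.** Consistency gives no speed of convergence, so it does not tell us what derandomization costs on a rough target. Pure random sampling has a much stronger property. On every target, least squares is nearly as accurate as the best approximation from a trigonometric space of dimension about $n/\log n$ (Cohen et al., 2013). We ask how much of this property survives when only a few shifts are random, and we keep the almost sure mode of convergence.

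**Limitations of known rates.** In expectation, near-best approximation is possible even with a number of points proportional to the dimension (Dolbeault and Cohen, 2022); see the survey (Krieg and Ullrich, 2026). Those results use fewer points than ours, but they neither restrict the randomness nor control a whole run. Near-optimal rates on Korobov smoothness classes are known for subsampled lattices (Bartel et al., 2025) and for medians of randomized lattice rules (Pan et al., 2025). For rough integrands, (Owen and Rudolf, 2021) and (Hofstadler and Rudolf, 2023) prove laws of large numbers for several randomized quasi-Monte Carlo rules. The former point out the difficulty with shifts: a shifted lattice can have the variance of a single point. The usual passage from a bound in expectation to an almost sure bound, by Markov's inequality along powers of two, loses a factor $(\log n)^{1/2+o(1)}$.

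**Overview of results.** We answer two questions, for noise-free labels and the trigonometric benchmark defined in Section 2.

1. *What does a single shift cost?* The optimal loss is $(\log^*n)^{1/2+o(1)}$, where $\log^*$ is the iterated logarithm. It is attained for all square integrable targets, together with UC, by sequences that satisfy the dispersion and discrepancy hypotheses above (Theorem 2.4). No sequence and no learner does better (Theorem 2.3). The sequence matters, since the classical low-discrepancy sequences cannot attain even $\sqrt{\log\log n}$ (Proposition 2.6).
2. *How many shifts remove the loss?* No fixed number does. The threshold is $\log\log^*n$, and one series decides the whole trade-off between the number of shifts and the order of the loss (Corollary 2.5).

The proofs do not use the theorems of (Teytaud et al., 2007), and we make no consistency claim for an arbitrary unmodified sequence.

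Several ingredients are classical. Our point sets are a vector-valued version of small-bias sets (Naor and Naor, 1993; Alon and Roichman, 1994). Averages over nested shifted grids go back to (Jessen, 1934), and the majority rule for combining estimates to (Nemirovsky and Yudin, 1983). The lower bound combines Le Cam's two-point argument with arithmetic resonance, a known obstruction to almost everywhere convergence (Rudin, 1964). Randomness lower bounds for sampling on finite domains are in (Canetti et al., 1995). To our knowledge, the criterion and its matching bounds are new.

## 2 MATHEMATICAL ANALYSIS

We identify $D=[0,1)^d$ with the torus. We write $\|\cdot\|$ for the $L^2(D)$ norm, $|\cdot|$ for the Euclidean norm, and $e_\ell(x)=e^{2\pi \mathrm i\,\ell\cdot x}$.

Fix an enumeration $\ell_1=0,\ell_2,\dots$ of $\mathbb Z^d$ such that, for some $A\ge1$ and all $m$,
$$|\ell_m|_\infty\le m^A,\qquad m\le(2+|\ell_m|_\infty)^A. \tag{1}$$
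Enumerations by cubes or by hyperbolic crosses qualify. Let $\Lambda_m=\{\ell_1,\dots,\ell_m\}$ and let $V_m$ be the span of the corresponding $e_\ell$. Let $\Pi_m$ be the orthogonal projection onto $V_m$, and put
$$\sigma_m(f)=\|f-\Pi_mf\|.$$
Fix also $\varepsilon\in(0,1)$ and a nondecreasing positive integer function $m(n)$ with
$$n^\varepsilon\le m(n)\le n/(\log n)^{1+\varepsilon}\quad\text{for large }n. \tag{2}$$
**Assumptions (1) and (2) are in force in all statements below.** Finally, let $T_0=1$, $T_{j+1}=2^{T_j}$, and $\log^*n=\min\{j:T_j\ge n\}$.

**Definition 2.1** *Let $k(n)$ be a nondecreasing positive integer function, and let $s_1,s_2,\dots$ be independent and uniform on $D$. A **$k$-shift sampler** outputs*
$$x_n=y_n+s_{\kappa(n)}\pmod 1,\qquad n\ge1,$$
*where the points $y_n\in D$ and the indices $\kappa(n)\le k(n)$ are deterministic. A **learner** maps $(x_1,f(x_1)),\dots,(x_n,f(x_n))$ measurably to a function $f_n\in L^2(D)$. It may know the shifts and use independent randomness of its own.*

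*Let $\psi(n)\ge1$ be nondecreasing. A sampler and a learner **attain the ratio $\psi$** if, for every real square integrable Borel function $f$, almost surely*
$$\|f_n-f\|=O\big(\psi(n)\,\sigma_{m(n)}(f)\big).$$
*They **attain the ratio $1+o(1)$** if, for every such $f$, almost surely $\|f_n-f\|\le(1+o(1))\sigma_{m(n)}(f)$.*

Implied constants may depend on the target and on the run. The case $k\equiv1$ is the sampler of (Teytaud et al., 2007). Outputs may be complex, since taking real parts only lowers the error.

We use two standard facts about least squares. For a finite list $X$ of points, let $\langle g\rangle_X$ be the average of $g$ over $X$. Call $X$ *stable* for $V_m$ if $\langle|g|^2\rangle_X\ge\|g\|^2/2$ for all $g\in V_m$. Translates and concatenations of stable lists are stable.

First, let $F\in V_m$ be the least squares fit to $f$ on a stable list $X$. Then
$$\|F-\Pi_mf\|\le2|u(X)|,\qquad u(X)=\big(\langle(f-\Pi_mf)e_{-\ell}\rangle_X\big)_{\ell\in\Lambda_m}. \tag{3}$$
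Indeed, $g=F-\Pi_mf$ satisfies $\|g\|^2/2\le\langle|g|^2\rangle_X=\langle(f-\Pi_mf)\bar g\rangle_X\le|u(X)|\,\|g\|$.

Second, suppose $X$ consists of $\nu$ independent draws from a law under which $(e_\ell)_{\ell\in\Lambda_m}$ is orthonormal. The matrix Chernoff inequality (Tropp, 2012), applied as in (Cohen et al., 2013), gives
$$\mathbb P(X\text{ is not stable})\le m\,e^{-\nu/(7m)}. \tag{4}$$

Our benchmark is an immediate variant of the result of Cohen et al.

**Theorem 2.2 (Pure random sampling)** *Independent uniform points attain the ratio $1+o(1)$.*

**Proof:** For $2^i\le n<2^{i+1}$, fit $V_m$ on the first $2^i$ points, with $m=m(2^{i+1})$. By (2), $m/2^i=O(i^{-1-\varepsilon})$, so the probabilities (4) are summable in $i$. The vector $u$ is an average of independent centered vectors, and $\mathbb E|u|^2\le(m/2^i)\sigma_m(f)^2$. Summing over $i$ shows that $|u|=o(\sigma_m(f))$ almost surely. Now apply (3). ∎

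The performance of shift samplers is governed by the series
$$\Sigma(C)=\sum_{j\ge1}\big(C\,\psi(T_j)\big)^{-2\lceil k(T_j)/2\rceil},\qquad C\ge1. \tag{5}$$
In the quotients below, $t/0=\infty$ for $t>0$, and $0/0=0$.

**Theorem 2.3 (Too few shifts)** *Consider any $k$-shift sampler and any learner.*

*(a) If $\Sigma(C)=\infty$ for every $C\ge1$, there is a continuous $f:D\to[0,1]$ such that almost surely*
$$\limsup_n\frac{\|f_n-f\|}{\psi(n)\,\sigma_{m(n)}(f)}=\infty.$$

*(b) If $\liminf k(n)/\log\log^*n<\infty$, there are $\rho>1$ and a continuous $f:D\to[0,1]$ such that almost surely $\limsup_n\|f_n-f\|/\sigma_{m(n)}(f)\ge\rho$.*

**Theorem 2.4 (Enough shifts)** *Let $z_1,z_2,\dots$ be any deterministic sequence in $D$.*

*(a) If $\Sigma(C)<\infty$ for some $C\ge1$, there are a $k$-shift sampler and a deterministic learner such that, for every square integrable $f$, almost surely $\|f_n-f\|\to0$ and*
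$$\|f_n-f\|\le(1+o(1))\,\sigma_{m(n)}(f)+O(\psi(n))\,\sigma_{n^2}(f). \tag{6}$$
*In particular, they attain the ratio $\psi$.*

*(b) If $k(n)/\log\log^*n\to\infty$, there are a $k$-shift sampler and a deterministic learner that attain the ratio $1+o(1)$.*

*In both cases, outside a set of indices of density zero, the sampler outputs $z_1+s_1,z_2+s_1,\dots$ in this order.*

The proof of Theorem 2.3 is in Section 2.1, and that of Theorem 2.4 is in Section 3.

**Interpretation:** Take $k\equiv1$, and let $(z_n)$ have dispersion $O(n^{-1/d})$ and vanishing discrepancy. The first $n$ terms of the resulting sequence $(y_n)$ contain the first $n-o(n)$ terms of $(z_n)$, so $(y_n)$ has both properties too. One shift of it gives UC, including for unbounded targets, and also the bound (6) on each individual target.

The loss $\psi$ multiplies only the distant tail $\sigma_{n^2}(f)$. For example, take $\psi(n)=1+\log^*n$. Whenever $\sigma_m(f)=O(m^{-\gamma})$ with $\gamma>0$, the error is almost surely $O(m(n)^{-\gamma})$, and the learner need not know $\gamma$.

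**Corollary 2.5 (The exact limit)** *For $k$-shift samplers:*

1. *The ratio $\psi$ is attainable if and only if $\Sigma(C)<\infty$ for some $C$.*
2. *For constant $k$ and $\gamma\ge0$, the ratio $(1+\log^*n)^\gamma$ is attainable if and only if $\gamma>1/(2\lceil k/2\rceil)$.*
3. *A bounded ratio is attainable if and only if $\liminf k(n)/\log\log^*n>0$.*
4. *The ratio $1+o(1)$ is attainable if and only if $k(n)/\log\log^*n\to\infty$.*

**Proof:** Items 1, 2 and 4 follow directly from the two theorems. For item 3, take $\psi=1$. If $k(T_j)\ge c\log j$ for large $j$, then $\Sigma(e^{2/c})<\infty$. Conversely, if $\Sigma(C)<\infty$, then $C>1$ and the terms are $o(1/j)$, because they are nonincreasing. Hence $k(T_j)\ge c\log j$ for some $c>0$ and all large $j$. Monotonicity of $k$ gives the claim for all large $n$. ∎

Thus a second shift does not improve the order of the loss, whereas a third does. The next result shows that the given sequence cannot in general be left unmodified. We write $y^{(1)}$ for the first coordinate of $y$.

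**Proposition 2.6 (Classical sequences lose more)** *Let $k\equiv1$. Suppose that, for some $c\ge1$ and all large $n$, the numbers $y_1^{(1)},\dots,y_n^{(1)}$ are rational with a common denominator at most $n^c$. If $\sum_j\psi(2^{2^j})^{-2}=\infty$, then no learner attains the ratio $\psi$.*

This applies whenever the first coordinate is a van der Corput sequence, as in the usual Halton, Sobol' and Niederreiter constructions.

### 2.1 Proof of the Lower Bounds

At a suitable frequency, all points that share a shift have almost the same phase. A component of the target at that frequency is then observed only once per shift. The following lemma exploits this at infinitely many scales. Put
$$W(k,p)=\binom kh p^h(1-p)^{k-h},\qquad h=\lceil k/2\rceil.$$

**Lemma 2.7** *Consider a $k$-shift sampler. Let $n_1<n_2<\cdots$ and $q_1,q_2,\dots$ be positive integers such that, for large $j$,*
$$\operatorname{dist}(q_jy_n^{(1)},\mathbb Z)\le j^{-9}\ \ (n\le n_j),\qquad m(n_j)^{1/A}\ge4^{j^2}\max_{l<j}q_l. \tag{7}$$
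*Write $k_j=k(n_j)$. Let $J\subset\mathbb N$ and $(p_j)_{j\in J}$ satisfy $k_j\le j$ and $j^{-2}\le p_j<1/2$ for $j\in J$, and $\sum_{j\in J}W(k_j,p_j)=\infty$. Then for every learner there is a continuous $f:D\to[0,1]$ such that almost surely*
$$\limsup_{j\in J}\ 2\sqrt{p_j(1-p_j)}\ \frac{\|f_{n_j}-f\|}{\sigma_{m(n_j)}(f)}\ge1. \tag{8}$$

**Proof:** Remove finitely many elements of $J$ so that $j\ge2$ and (7) hold on $J$. In this proof, $j$ and $l$ range over $J$.

*A random target.* Divide the circle into $R_j=j^6$ equal arcs. Let $\chi_{j,v}$ be the indicator of arc $v$, averaged over translations in $[-j^{-9},j^{-9}]$. These functions sum to $1$, and each has integral $1/R_j$. A combination of them with coefficients in $\{0,1\}$ is $j^9$-Lipschitz. It equals the corresponding step function at distance at least $j^{-9}$ from the arc endpoints, hence outside a set of measure $2j^{-3}$.

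Independently for each $j$, and independently of the sampler and the learner, draw $\mu_j$ uniformly from $\{p_j,1-p_j\}$. Given $\mu_j$, draw independent bits $\xi_{j,v}$ with mean $\mu_j$. Set
$$g_j(x)=\sum_{v=1}^{R_j}\xi_{j,v}\,\chi_{j,v}(q_jx^{(1)}),\qquad a_j=2^{-j^2},\qquad f=\sum_ja_jg_j.$$
Then $f$ is continuous with values in $[0,1]$, and $\sum_{l>j}a_l\le4^{-j}a_j$.

*The approximation error.* We have
$$\|g_j-\mu_j\|^2=R_j^{-1}\sum_v(\xi_{j,v}-\mu_j)^2+O(j^{-3}).$$
The average on the right has mean $p_j(1-p_j)$ and variance at most $p_j/R_j$. It deviates from its mean by more than $p_j/\sqrt j$ with probability at most $j/(R_jp_j)\le j^{-3}$. Therefore, almost surely,
$$\|g_j-\mu_j\|^2=(1+o(1))\,p_j(1-p_j). \tag{9}$$

By (1), frequencies outside $\Lambda_m$ satisfy $|\ell|_\infty\ge m^{1/A}-2$. Let $g$ be an $L$-Lipschitz periodic function of $x^{(1)}$. Parseval's identity for $g'$ gives $\sigma_m(g)\le Lm^{-1/A}$ for large $m$. By (7), it follows that $\sigma_{m(n_j)}(\sum_{l<j}a_lg_l)\le j^9a_j^2$. Constants belong to every $V_m$, and $\sqrt{p_j}\ge1/j$. Hence, almost surely,
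$$\sigma_{m(n_j)}(f)\le j^9a_j^2+a_j\|g_j-\mu_j\|+4^{-j}a_j=(1+o(1))\,a_j\sqrt{p_j(1-p_j)}. \tag{10}$$

*What the learner sees.* The phases $q_js_r^{(1)}$, $r\le k_j$, are independent and uniform on the circle. Except with probability at most $j^{-4}+4j^{-2}$, they lie in distinct arcs and at distance at least $2j^{-9}$ from all endpoints. Almost surely this holds for all $j\ge j_1$, where $j_1$ depends only on the shifts. Condition on such shifts and on the learner's own randomness, and consider $j\ge j_1$.

Let $o_j\in\{0,1\}^{k_j}$ list the bits of the arcs that contain these phases. By (7), $g_j(x_n)$ equals entry $\kappa(n)$ of $o_j$ for every $n\le n_j$.

Let $\mathcal F_j$ be generated by all the $o_l$ with $l\ge j_1$, and by all the $\mu_l$ and $\xi_{l,v}$ with $l<j$. These σ-fields increase with $j$. The first $n_j$ labels are $\mathcal F_j$-measurable, because $n_j\le n_l$ for $l\ge j$. Let $\hat g_j$ be the function
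$$a_j^{-1}\Big(\operatorname{Re}f_{n_j}-\sum_{l<j}a_lg_l\Big),$$
clipped to $[0,1]$. It is $\mathcal F_j$-measurable, and
$$\|f_{n_j}-f\|\ge a_j\big(\|\hat g_j-g_j\|-4^{-j}\big). \tag{11}$$

Given $\mathcal F_j$ and $\mu_j$, we can write
$$\int(\hat g_j-\mu_j)(g_j-\mu_j)=\sum_v(\xi_{j,v}-\mu_j)\,\theta_v,$$
with fixed coefficients $|\theta_v|\le1/R_j$. The observed bits contribute at most $k_j/R_j\le j^{-5}$ in absolute value. The other terms are independent and centered, with total variance at most $j^{-6}$. So the integral tends to $0$ almost surely, and (9) gives
$$\|\hat g_j-g_j\|^2=\|\hat g_j-\mu_j\|^2+p_j(1-p_j)+o(1). \tag{12}$$

*Infinitely many mistakes.* Let $E_j$ be the event $\|\hat g_j-\mu_j\|\ge\frac12-p_j$. By the triangle inequality, at least one of the two possible values of $\mu_j$ makes $E_j$ occur. The law of $\mu_j$ given $\mathcal F_j$ is its law given $o_j$. Hence $\mathbb P(E_j\mid\mathcal F_j)\ge w_j$, where $w_j$ is the smaller of the two posterior probabilities given $o_j$.

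Keeping only the vectors $o$ with exactly $\lceil k_j/2\rceil$ ones, we get
$$\mathbb E\,w_j=\tfrac12\sum_o\min\big\{\mathbb P(o_j=o\mid\mu_j=p_j),\ \mathbb P(o_j=o\mid\mu_j=1-p_j)\big\}\ge\tfrac12W(k_j,p_j).$$
The $w_j$ are independent and lie in $[0,1]$, so $\sum_jw_j=\infty$ almost surely. Each $E_j$ belongs to the next σ-field of the filtration. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur almost surely.

For those $j$, (12) gives
$$\|\hat g_j-g_j\|^2\ge(\tfrac12-p_j)^2+p_j(1-p_j)-o(1)=\tfrac14-o(1).$$
Together with (10) and (11), this proves (8) almost surely for the random target. By Fubini's theorem, (8) holds almost surely for some fixed realization of the target. ∎

**Proof of Theorem 2.3:** Take $n_j=T_{2j}$. Dirichlet's simultaneous approximation theorem gives an integer $1\le q_j\le j^{9n_j}\le2^{n_j^2}$ that satisfies the first condition in (7). The second holds for large $j$, because $\log_2\big(m(n_j)^{1/A}\big)\ge(\varepsilon/A)\,2^{n_{j-1}}$.

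(a) Write $h_j=\lceil k_j/2\rceil$. The terms of (5) are nonincreasing, so $\sum_j(C\psi(n_j))^{-2h_j}=\infty$ for every $C$. We can therefore choose $C_j\ge4$, tending to infinity slowly enough that
$$\sum_jt_j=\infty,\qquad\text{where }\ p_j=(C_j\psi(n_j))^{-2},\quad t_j=(p_j/4)^{h_j}.$$
Let $J=\{j:t_j\ge j^{-2}\}$. The sum over $J$ still diverges, and $W(k_j,p_j)\ge t_j$. For $j\in J$ we have $p_j\ge j^{-2}$ and $8^{h_j}\le j$, whence $k_j\le j$. Lemma 2.7 gives a target for which, almost surely, $\|f_{n_j}-f\|/\sigma_{m(n_j)}(f)\ge C_j\psi(n_j)/4$ infinitely often.

(b) By monotonicity of $k$, there are $c>0$ and arbitrarily large integers $L$ such that $k_j\le c\log L$ for all $j\le L$. Fix $p\in(0,1/2)$ with $(4p(1-p))^c\ge1/e$. Let $J$ be the union of the integer intervals $[L/2,L]$ over all sufficiently large such $L$, and put $p_j=p$. On such an interval,
$$W(k_j,p)\ge\frac{p\,(4p(1-p))^{k_j/2}}{k_j+1}\ge\frac{p\,L^{-1/2}}{1+c\log L}.$$
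The sum over the interval tends to infinity with $L$. Lemma 2.7 gives the claim with $\rho=1/\big(2\sqrt{p(1-p)}\big)>1$. ∎

**Proof of Proposition 2.6:** Choose an integer $r$ with $2^r\varepsilon/A\ge2c$. Take $n_j=2^{2^{rj}}$, and let $q_j$ be the least common denominator of $y_1^{(1)},\dots,y_{n_j}^{(1)}$. For large $j$,
$$m(n_j)^{1/A}\ge n_{j-1}^{2c}\ge4^{j^2}n_{j-1}^c,$$
so (7) holds. By monotonicity, $\sum_j\psi(n_j)^{-2}=\infty$. Now repeat part (a) above with $h_j=1$. ∎

## 3 THE SAMPLING METHOD

We now prove Theorem 2.4. The sampler uses small subsets of very fine nested grids. The error of a subset relative to its grid is summable over the rounds. The error of the grid itself involves only very high frequencies, so one maximal inequality controls many rounds at once.

Let $G_b=2^{-b}\mathbb Z^d/\mathbb Z^d$. We say that $G_b$ *resolves* $\Lambda_m$ if the elements of $\Lambda_m$ are distinct modulo $2^b$. The corresponding characters are then orthonormal on every translate of $G_b$. By (1), this holds when $2m^A<2^b$.

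### 3.1 The Deterministic Points

**Lemma 3.1** *Suppose that $G_b$ resolves $\Lambda_m$, that $db\le\min(m,\sqrt\nu)$, and that $me^{-\nu/(7m)}+(2/e)^{db}<1$. Then there is a list $P$ of $\nu$ points of $G_b$, stable for $V_m$, such that*
$$\sum_{\ell\in\Lambda_m}\big|\langle e_{t-\ell}\rangle_P-\langle e_{t-\ell}\rangle_{G_b}\big|^2\le49\,\frac m\nu\qquad\text{for all }t\in\mathbb Z^d. \tag{13}$$

**Proof:** We use Talagrand's inequality in the form of (Bousquet, 2002). Let $Y_1,\dots,Y_\nu$ be i.i.d., and let $Z=\sup_g\sum_ig(Y_i)$, over a countable class of centered functions with $|g|\le U$ and variance at most $1$. With probability at least $1-e^{-x}$,
$$Z\le\mathbb EZ+\sqrt{2x(\nu+2U\,\mathbb EZ)}+Ux/3\le2\,\mathbb EZ+\sqrt{2x\nu}+4Ux/3.$$

Take the $Y_i$ uniform on $G_b$ and fix $t$. Let $\phi(y)=(e_{t-\ell}(y))_{\ell\in\Lambda_m}$ and
$$Z=\Big|\sum_i\big(\phi(Y_i)-\mathbb E\phi(Y_i)\big)\Big|.$$
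Write $Z$ as a supremum of real parts of inner products with a countable dense set of unit vectors. The coordinates of $\phi$ are orthonormal on $G_b$, so each resulting function has variance at most $1$. We may take $U=2\sqrt m$, and we have $\mathbb EZ\le\sqrt{m\nu}$. With $x=db$, we obtain
$$Z\le(2+\sqrt2+8/3)\sqrt{m\nu}\le7\sqrt{m\nu},$$
except with probability $e^{-db}$.

Only the $2^{db}$ residues of $t$ modulo $2^b$ matter. A union bound over them, together with (4), shows that $P=(Y_1,\dots,Y_\nu)$ has both properties with positive probability. ∎

Such a list is fixed once and for all, and it can be found by a finite search. It contributes no randomness to the sampler.

### 3.2 The Error of a Shifted Grid

Fix a target $f$, write $\sigma_M=\sigma_M(f)$, and let $\hat f(\ell)$ be its Fourier coefficients. Define
$$\alpha^{M,b}(s)=\big(\langle fe_{-\ell}\rangle_{G_b+s}-\hat f(\ell)\big)_{\ell\in\Lambda_M}.$$
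For $m\le M$, the vector $\alpha^{m,b}$ is a subvector of $\alpha^{M,b}$. If $G_b$ resolves $\Lambda_M$, subtracting an element of $V_M$ from $f$ does not change $\alpha^{M,b}$. In that case,
$$\alpha^{M,b}(s)=\big(\langle(f-\Pi_Mf)e_{-\ell}\rangle_{G_b+s}\big)_{\ell\in\Lambda_M}. \tag{14}$$

For integrable $g$, the function $s\mapsto\langle g\rangle_{G_b+s}$ is the conditional expectation of $g$ given the $G_b$-invariant sets. These σ-fields decrease with $b$, so the averages form a reverse martingale. It converges almost surely to $\int g$ (Jessen, 1934).

**Lemma 3.2** *For $B$ independent uniform shifts and any $\lambda>0$,*
$$\mathbb P\Big(\sup_b\Big|\frac1B\sum_{r=1}^B\alpha^{M,b}(s_r)\Big|>\frac{\lambda\,\sigma_M}{\sqrt B}\Big)\le\lambda^{-2},$$
*where $b$ ranges over the levels at which $G_b$ resolves $\Lambda_M$.*

**Proof:** These levels form a half-line $b\ge b_0$. Each $\alpha^{M,b}(s_r)$ is centered. By (14) and Bessel's inequality on $G_b+s_r$, its second moment is at most $\sigma_M^2$. The average over $r$ is a reverse martingale for the product σ-fields, with second moment at most $\sigma_M^2/B$. Apply Doob's maximal inequality to its squared norm. ∎

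### 3.3 The Sampler and the Learner

For large $j$, define a number of groups $K_j$, a group size $B_j$ and a tolerance $\lambda_j$ as follows. In case (a), we may assume $C\ge2$.

| | $K_j$ | $B_j$ | $\lambda_j$ |
|---|---|---|---|
| Case (a) | $\min(k(T_j),j)$ | $1$ | $C\psi(T_j)$ |
| Case (b) | $\lceil\log j\rceil$ | $\lfloor\min(k(T_j),j)/K_j\rfloor$ | $e^2$ |

In case (b), $B_j\to\infty$. In both cases,
$$K_jB_j\le\min(k(T_j),j),\qquad\sum_j\lambda_j^{-2\lceil K_j/2\rceil}<\infty. \tag{15}$$

The sampler works in rounds $i\ge i_0$, with $i_0$ large. Round $i$ belongs to the *epoch* $j=j(i)$ defined by $T_j\le2^i<T_{j+1}$. Note that $j(i)\le1+\log_2i$. Put
$$m_i=m(2^{i+2}),\qquad\nu_i=\lfloor2^i/i^{\varepsilon/2}\rfloor,\qquad b_i=\lceil2^{\varepsilon i/3}\rceil.$$
By (2), $m_i\ge2^{\varepsilon i}$ and $m_i/\nu_i=O(i^{-1-\varepsilon/2})$. So for large $i$, Lemma 3.1 applies to $(m_i,\nu_i,b_i)$ and gives a list $P_i$.

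**Sampler.** Starting at index $2^i$, output the lists $P_i+s_r$ for $r=1,\dots,K_jB_j$. This takes at most $j\nu_i=o(2^i)$ indices. Fill all remaining indices with $z_1+s_1,z_2+s_1,\dots$ in order. By (15) this is a $k$-shift sampler, and the inserted points have density zero.

**Learner.** For $2^{i+1}\le n<2^{i+2}$, use round $i$. Split its shifts into $K_j$ consecutive groups of size $B_j$. For each group, fit $V_{m_i}$ by least squares on the concatenation of its lists $P_i+s_r$. For each fit, find the smallest closed ball centered at it that contains more than half of the fits. Return the first fit for which this radius is minimal. Before the first round is available, return $0$.

This rule has the following property:
$$\text{if more than half of the fits are within }\delta\text{ of }\Pi_{m_i}f,\text{ then }\|f_n-\Pi_{m_i}f\|\le3\delta. \tag{16}$$
Indeed, the minimal radius is then at most $2\delta$, and two majorities intersect.

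### 3.4 Proof of Theorem 2.4

**From the lists to the grids.** Let $u$ be as in (3) with $m=m_i$, and put
$$\Delta_i(s)=u(P_i+s)-\alpha^{m_i,b_i}(s).$$
By (14), coordinate $\ell$ of $\Delta_i$ has the expansion, in $L^2(ds)$,
$$\sum_{t\notin\Lambda_{m_i}}\hat f(t)\big(\langle e_{t-\ell}\rangle_{P_i}-\langle e_{t-\ell}\rangle_{G_{b_i}}\big)\,e_{t-\ell}(s).$$
Parseval's identity and (13) give $\mathbb E|\Delta_i(s_r)|^2\le49(m_i/\nu_i)\,\sigma_{m_i}^2$. Since $\sum_ij(i)\,m_i/\nu_i<\infty$, almost surely
$$\max_{r\le j(i)}|\Delta_i(s_r)|=o(\sigma_{m_i}).$$
When $\sigma_{m_i}=0$, the left side vanishes almost surely.

The vector $u$ of a group is the average of the vectors $u(P_i+s_r)$. By (3), the fit $F$ of a group therefore satisfies
$$\|F-\Pi_{m_i}f\|\le o(\sigma_{m_i})+2\,\Big|\frac1{B_j}\sum_{r\in\text{group}}\alpha^{m_i,b_i}(s_r)\Big|, \tag{17}$$
uniformly over the groups.

**Three cut-offs per epoch.** Let $c=\lceil12/\varepsilon\rceil$ and $N_i=4^{i+2}$. Let $M_i$ be the smallest number of the form $T_l$ or $T_l^c$ that is at least $N_i$. In particular $M_i\ge m_i$.

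Choose $l$ with $T_l\le N_i<T_{l+1}$. If $N_i\le T_l^c$, then $M_i\le N_i^c$. Otherwise $M_i\le2^{T_l}\le2^{N_i^{1/c}}$. In both cases,
$$\log_2M_i=O(2^{\varepsilon i/6})=o(b_i).$$
Hence $G_{b_i}$ resolves $\Lambda_{M_i}$ for large $i$.

In epoch $j$ we have $T_j<N_i\le16\,T_{j+1}^2\le T_{j+1}^c$. Also $T_l^c<T_{l+1}$ for large $l$. So, throughout a late epoch $j$,
$$M_i\in\{T_j^c,\ T_{j+1},\ T_{j+1}^c\}. \tag{18}$$

**Most groups are good.** Call a group of epoch $j$ *bad* if, for one of the three values $M$ in (18), the supremum in Lemma 3.2 formed with its shifts exceeds $4\lambda_j\sigma_M/\sqrt{B_j}$. The groups of one epoch are bad independently, each with probability at most $3/(16\lambda_j^2)\le(2\lambda_j)^{-2}$.

Let $h=\lceil K_j/2\rceil$. The probability that at least $h$ groups are bad is at most
$$2^{K_j}(2\lambda_j)^{-2h}\le\lambda_j^{-2h}.$$
By (15) and the Borel–Cantelli lemma, almost surely a strict majority of the groups is good in every late epoch.

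Since $\alpha^{m_i,b_i}$ is a subvector of $\alpha^{M_i,b_i}$, (16) and (17) give
$$\|f_n-f\|\le(1+o(1))\,\sigma_{m_i}+24\,\lambda_j\,\sigma_{M_i}/\sqrt{B_j}.$$
Here $m_i\ge m(n)$, $M_i\ge n^2$ and $T_j\le n$. In case (a), $\lambda_j\le C\psi(n)$, which proves (6). In case (b), $\lambda_j/\sqrt{B_j}\to0$, which proves the ratio $1+o(1)$.

**Universal consistency in case (a).** This needs its own argument, because $\psi(n)\sigma_{n^2}$ need not tend to $0$. Fix $M$ and put $H=|f-\Pi_Mf|^2$. Once $m_i\ge M$, we may replace $f$ by $f-\Pi_Mf$ in the definition of $\alpha^{m_i,b_i}$. Bessel's inequality, on the grid and on $D$, then gives
$$|\alpha^{m_i,b_i}(s)|\le\langle H\rangle_{G_{b_i}+s}^{1/2}+\sigma_M.$$

We claim that almost surely, for large $i$, more than half of the shifts $s_1,\dots,s_{K_j}$ satisfy $\langle H\rangle_{G_{b_i}+s_r}\le4\sigma_M^2$. This is clear if $\sigma_M=0$. Otherwise, as $K_j$ is nondecreasing, there are two cases.

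- If $K_j$ is bounded, apply Jessen's theorem to each of the finitely many shifts.
- If $K_j\to\infty$, consider the events $\sup_b\langle H\rangle_{G_b+s_r}>4\sigma_M^2$ for $r\ge1$. They are independent, and by Doob's inequality their common probability is at most $1/4$. The strong law of large numbers gives the claim.

By (16) and (17), $\limsup_n\|f_n-f\|\le18\,\sigma_M$ almost surely. Letting $M\to\infty$ completes the proof. ∎

## 4 CONCLUSION

For blind samplers built from uniform shifts, and for the benchmark (1)–(2), the trade-off between randomness and almost sure accuracy is determined by the series (5).

1. One shift of a suitable sequence gives universal consistency and near-best approximation of every square integrable target. The loss is of order $\sqrt{\log^*n}$ up to lower-order factors, and it cannot be removed.
2. Pure random sampling is matched up to a constant with order $\log\log^*n$ shifts, and asymptotically exactly with any faster growth. Both thresholds are sharp.
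3. Good dispersion and discrepancy do not ensure these guarantees. The behaviour of the points at very high frequencies also matters.

The results concern exact labels, trigonometric approximation, and a sample size exceeding the dimension by a factor of at least $(\log n)^{1+\varepsilon}$. We have not determined the trade-off for a sample size proportional to the dimension, or for non-blind samplers. Our points have about $n^{\varepsilon/3}$ binary digits per coordinate, and we give no efficient deterministic construction of them.
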